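# Step sizes and convergence rates for gradients of smoothed discontinuous differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the gradients obtained when a differential equation with one discontinuity surface is smoothed over a width $\sigma$ and integrated by Euler's method with step $h$. Stewart and Anitescu proved convergence for $h=o(\sigma)$ when the trajectory crosses the surface, and for $h=o(\sigma^2)$ when it is trapped there. We prove error bounds for trajectories with finitely many nondegenerate crossings, entries and exits. Exits require a $C^3$ switching function and a smoothing kernel with monotone tails. For trapped motion the ratio $h/\sigma$ need not tend to zero: it only has to obey an explicit stability bound, whose constant cannot be increased. For every $\chi>1$, a suitable compactly supported kernel and choice of $\sigma$ give gradients with error $O(h\log^{\chi}(1/h))$. For smoothing by the hyperbolic tangent and trajectories without exits, the error under the stability bound is $O(\sigma+e^{-c\sigma/h})$ for bounded $h/\sigma$, and so can be made $O(h\log(1/h))$. A planar example shows that, for this smoothing and uniformly in the initial value, no choice of $\sigma$ gives a better rate, and that $h=o(\sigma)$ is necessary at a crossing.

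**Mathematics Subject Classification** 49M25 · 34A36 · 65L70

## 1 Introduction

A block of unit mass, pushed along a rough table by a force $b(t)$, has a velocity $v$ that obeys

$$\frac{dv}{dt}\in b(t)-\mu\,\mathrm{Sgn}(v),\tag{1}$$

where $\mathrm{Sgn}(0)=[-1,1]$. When $v$ reaches zero the block typically reverses or sticks, and a stuck block breaks loose once $|b|$ exceeds $\mu$. The same three events, which we call *crossing*, *entry* and *exit*, occur for the general inclusion

$$\frac{dx}{dt}\in\begin{cases}\{f_1(x)\},&\psi(x)<0,\\ \{f_2(x)\},&\psi(x)>0,\\ \mathrm{co}\{f_1(x),f_2(x)\},&\psi(x)=0.\end{cases}\tag{2}$$

To optimize such a system one needs derivatives of its solutions. Stewart and Anitescu [15] showed that differentiating a fixed-step simulation of (2) gives wrong answers however small the step is. They proposed to differentiate instead the smoothed scheme

$$x^{k+1}=x^k+hf_\sigma(x^k),\qquad f_\sigma=f_1+\varphi(\psi/\sigma)\,(f_2-f_1),\tag{3}$$

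where $\varphi$ is the distribution function of a probability density $\rho$, the *kernel*. Under a one-sided Lipschitz condition they proved that the derivatives converge if $h=o(\sigma)$ at a crossing [15, Theorem 2], and if $h=o(\sigma^2)$ for a trapped trajectory [15, Theorem 3]. They suggested that $h=o(\sigma)$ should suffice in the second case too. The hypotheses of both theorems exclude exits.

Westenbroek et al. [17] removed the one-sided Lipschitz condition and obtained an $O(\sigma)$ bound for the derivatives of the smoothed system, for compactly supported kernels. Their hypotheses allow controls and exits, but their result concerns continuous time. Combined with the $O(h/\sigma)$ discretization bound in [15, Eq. (37)], it gives at best $O(h^{1/2})$ at a crossing. For trapped motion, $h=o(\sigma^2)$ forces $\sigma$ to be much larger than $h^{1/2}$.

The failure of fixed-step derivatives has been examined further for complementarity formulations [13] and for gradient descent [10]. Nurkanović et al. [14] recover accurate derivatives by making the step sizes unknowns, so that the grid locates the events. Here we keep the uniform grid and the scheme (3), and we improve the known results for it in four ways.

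1. For trapped motion it is enough that, for some $\eta>0$,
$$\frac h\sigma\,\rho_{\max}\,\nabla\psi\,(f_1-f_2)\le 2-\eta\quad\text{along the trapped arcs},\tag{4}$$
where $\rho_{\max}=\max\rho$. This proves the suggestion in [15] and goes beyond it, since $h/\sigma$ may be constant. The number 2 cannot be increased.
2. At a crossing we replace the error term $h/\sigma$ by $(h/\sigma)^m$ for compactly supported $C^m$ kernels, and by $e^{-c\sigma/h}$ for $\varphi=(1+\tanh)/2$.
3. We treat nondegenerate exits, for $\psi\in C^3$ and kernels with monotone tails. For any finite sequence of nondegenerate events and any $\chi>1$, suitable choices of $\rho$ and $\sigma$ then give the rate $O(h\log^\chi(1/h))$.
4. For the hyperbolic tangent and no exits we obtain $O(h\log(1/h))$, and we prove a matching lower bound for a model problem.

The main results are Theorem 4 (upper bounds) and Theorem 5 (lower bounds).

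Several of the ideas come from dynamical systems. Slow manifolds of Euler discretizations in the normally hyperbolic regime, which corresponds to the interior of a trapped arc, are studied in [8]. Smoothed exits in continuous time are analyzed in [1, 9]. Exponentially small effects in near-identity maps are known from [3, 12], and interpolation along orbits, which we use in Lemma 2, is due in this context to Gelfreich and Vieiro [6, 7]. The infinite products in Sects. 5 and 9 are versions of Mather's invariant of an interval diffeomorphism [2]. The lower bound adapts Ushiki's analytic continuation argument [16] and Lazutkin's method of rescaling at a complex singularity [5].

### 1.1 Organization of the paper

Section 2 shows by an example that (4) cannot be relaxed in general. Sections 3 and 4 describe the trajectories, the kernels and the discrete sensitivities. Sections 5, 6 and 7 deal with crossing, trapped motion and exit, and Sect. 8 combines them. Section 9 proves the lower bounds.

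### 1.2 Notation

Gradients of scalar functions are row vectors, and $|\cdot|$ is the Euclidean or operator norm. We put $t_k=kh$ and $\kappa=h/\sigma$. The letters $c$ and $C$ denote positive constants that may change from line to line. These, and the constants implied by $O(\cdot)$, do not depend on $h$, $\sigma$, the step number or the tolerance $\delta$ introduced in Sect. 4.2. In matrix products, later factors stand on the left.

## 2 A limit on the step size

Take $dz/dt\in-\mathrm{Sgn}(z)$ on $[0,2]$, with $z(0)=z_0$ near 1. The solution is trapped at zero, so $\partial z(2)/\partial z_0=0$. Condition (4) reads $2\kappa\rho_{\max}\le2-\eta$.

**Proposition 1** *Let $\rho$ be continuous, even, nonincreasing on $[0,\infty)$ and exponentially decaying. Fix $\kappa$ with $2\kappa\rho_{\max}\ge2$. There is $c>0$ such that, for every small $h=2/N$ and $\sigma=h/\kappa$, some $z_0\in[1,1+h]$ has $|\partial z^N/\partial z_0|\ge c$.*

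*Proof* In the variable $\xi=z/\sigma$, one step is $F(\xi)=\xi-\kappa(2\varphi(\xi)-1)$. This function is convex on $[0,\infty)$ and tends to infinity, with $F(0)=0$ and $F'(0)\le-1$. It therefore has a zero $\xi_1>0$, and $F'\ge F'(\xi_1)>0$ on $[\xi_1,\infty)$.

Define $\xi_{j+1}>\xi_j$ by $F(\xi_{j+1})=\xi_j$. The increments of this sequence are at most $\kappa$ and tend to $\kappa$. Hence $c=\prod_{j\ge1}(1-2\kappa\rho(\xi_j))>0$, and for small $h$ some $z_0=\sigma\xi_j$ with $j\le N$ lies in $[1,1+h]$. For this initial value $|\partial z^N/\partial z_0|\ge c\,|F'(0)|^{N-j}\ge c$. □

## 3 The differential inclusion and its sensitivities

Let $f_1,f_2:\mathbb R^n\to\mathbb R^n$ and $\psi:\mathbb R^n\to\mathbb R$ be $C^2$, with $\nabla\psi\ne0$ on $\Sigma=\{\psi=0\}$. No one-sided Lipschitz condition is imposed. Put

$$\gamma_i=\nabla\psi\,f_i,\qquad d=f_1-f_2,\qquad \beta=\nabla\psi\,d=\gamma_1-\gamma_2 .$$

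Where $\beta>0$, define the $C^1$ functions

$$\theta=\gamma_1/\beta,\qquad f^*=f_1-\theta d,\qquad P=I-d\,\nabla\psi/\beta .$$

Then $\nabla\psi\,f^*=0$, $Pd=0$ and $Pf_1=Pf_2=f^*$.

Exchanging $f_1$ and $f_2$, while replacing $\psi$ by $-\psi$ and $\rho(\xi)$ by $\rho(-\xi)$, changes neither (2) nor (3). We describe each event in one orientation only, and its mirror image is always allowed.

### 3.1 Regular trajectories

An arc of a solution of (2) is *free* if $\psi\ne0$ on it. It is *trapped* if $\psi=0$ and $\gamma_1>0>\gamma_2$ on it, in which case $\dot x=f^*(x)$.

A solution on $[0,T]$ is *regular* if removing finitely many event times $\tau\in(0,T)$ leaves only free and trapped arcs, and each event has one of the following types. The conditions are evaluated at $x^*=x(\tau)\in\Sigma$.

1. *Crossing:* $\gamma_1>0$ and $\gamma_2>0$.
2. *Entry:* the solution arrives from $\psi<0$, and $\gamma_1>0>\gamma_2$.
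3. *Exit:* the solution arrives along a trapped arc, $\gamma_1=0>\gamma_2$, and $\nabla\gamma_1\,f_1<0$. It then follows $f_1$ into $\psi<0$.

The first and last arcs may be trapped. Solutions near a regular one are unique forward in time [4, §10].

### 3.2 Exact sensitivities

For non-event times $t'<t$, let $S(t,t')$ be the derivative of the flow $x(t')\mapsto x(t)$. We write $X_1$, $X_2$ and $X$ for the transition matrices of the variational equations of $f_1$, $f_2$ and $f^*$. On a free arc $S=X_i$, and on a trapped arc

$$S(t,t')=X(t,t')\,P(x(t')).\tag{5}$$

In general $S$ is the product of these matrices over successive arcs, with the factor

$$I-d\,\nabla\psi/\gamma_1\tag{6}$$

inserted at each crossing.

For crossings and entries these are the rules of [15, Sect. 3.3]. Formula (5) also holds when $x(t')$ is already trapped. Indeed, a solution starting at distance $\epsilon$ reaches $\Sigma$ in time $O(\epsilon)$, and meanwhile the image under $P(x(t'))$ of the difference of the two solutions changes by $O(\epsilon^2)$. At an exit the switching time is $C^1$ by the implicit function theorem, and no factor appears because $f^*(x^*)=f_1(x^*)$.

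## 4 The smoothed and discretized system

### 4.1 The kernel

From now on $\rho$ is a $C^1$ probability density, positive wherever $0<\varphi<1$, with

$$\rho(\xi)+|\rho'(\xi)|\le C_0e^{-a|\xi|}$$

for some $a,C_0>0$. For exits we also require *monotone tails*: for some $u_*>0$, $\rho$ is nondecreasing on $\{\varphi\le u_*\}$ and nonincreasing on $\{\varphi\ge1-u_*\}$.

Call a pair $(m,R)$, with $m\ge0$ an integer and $R\ge1$, *admissible* if $\rho\in C^m$ and

$$|\rho^{(i)}(\xi)|\le C_0\,i!\,R^ie^{-a|\xi|},\qquad 0\le i\le m.\tag{7}$$

Define

$$E(\kappa)=\inf\{\,m!\,(R\kappa)^m:(m,R)\text{ admissible}\,\}.$$

Then $E(\kappa)\le\min(1,\kappa)$, and $E(\kappa)=1$ for $\kappa\ge1$. A compactly supported $C^m$ kernel has $E(\kappa)=O(\kappa^m)$.

Suppose that $|\rho^{(i)}(\xi)|\le C_0(i!)^\chi R_0^ie^{-a|\xi|}$ for all $i$, where $\chi,R_0\ge1$. Then $(m,R_0m^{\chi-1})$ is admissible for every $m\ge1$. Taking $m=\lfloor(eR_0\kappa)^{-1/\chi}\rfloor$ gives

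$$E(\kappa)\le C\exp(-c\,\kappa^{-1/\chi}).\tag{8}$$

By Cauchy's estimates, this applies with $\chi=1$ to $\varphi=(1+\tanh)/2$. For $\chi>1$ it applies to the standard Gevrey kernel

$$\rho(\xi)=\mathrm{const}\cdot\exp\!\big(-2(1-\xi^2)^{-1/(\chi-1)}\big)\quad(|\xi|<1),\tag{9}$$

extended by zero. All these kernels have monotone tails. The two kernels proposed in [15] are the hyperbolic tangent and (9) with $\chi=2$.

### 4.2 Euler's method on a time window

In Sects. 4–8 we fix a regular trajectory $x(t)$ and a number $K$, and assume $\kappa\le K$. Write

$$\zeta_k=\psi(x^k)/\sigma,\qquad u_k=\varphi(\zeta_k),\qquad\rho_k=\rho(\zeta_k),\qquad n_k=\nabla\psi(x^k).$$

The symbols $d_k,\beta_k,\theta_k,P_k$ denote values at $x^k$. The Jacobian of one step of (3) is

$$J_k=I+hA_k-\kappa\rho_k\,d_kn_k,\qquad A_k=\nabla f_1(x^k)-u_k\nabla d(x^k),\tag{10}$$

and the discrete sensitivity is $\Phi_{q,p}=J_{q-1}\cdots J_p$. We often use

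$$\zeta_{k+1}-\zeta_k=\kappa\big(\gamma_1(x^k)-\beta_ku_k+O(h)\big)\tag{11}$$

and

$$\kappa\sum_{k\in\mathbb Z}(1+\kappa|k|)^2e^{-c\kappa|k|}\le C.\tag{12}$$

We work on windows $[t_p,t_q]$ containing at most one event. A window without an event lies in a fixed compact part of an arc and has length bounded below. A window around an event has size proportional to a small fixed $r>0$, and its ends are rounded to the grid. Since $f_\sigma$ is locally bounded uniformly in $\sigma$, the iterates in such a window stay in a ball about $x^*$ that can be made as small as we wish.

On every window we assume

$$|x^p-x(t_p)|\le\delta,\qquad\sigma\le\delta\le\delta_0,$$

where $\delta_0$ is small and is chosen after $r$. The two estimates we seek are

$$\max_{p\le k\le q}|x^k-x(t_k)|\le C\delta,\tag{13}$$

$$|\Phi_{q,p}-S(t_q,t_p)|\le C\delta.\tag{14}$$

On a free window $f_\sigma$ is within $O(\sigma)$ of $f_1$ or $f_2$ in $C^1$. There both estimates follow from the usual analysis of Euler's method.

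Near an event, $x_i(t)$ denotes the solution of $\dot x=f_i(x)$ with $x_i(\tau)=x^*$.

**Lemma 1** *Consider the window $[\tau-r,\tau+r]$ of a crossing or an entry. Suppose $p\le j\le q$ and $\zeta_k\le C-c\kappa(j-k)$ for $p\le k\le j$. Then $x^k=x_1(t_k)+O(\delta)$ for these $k$, and $t_j\le\tau+O(\delta)$. If also $\zeta_j\ge-C$, then $t_j=\tau+O(\delta)$.*

*Proof* By (12), $\sum_{p\le k<j}hu_k=O(\sigma)$, so Gronwall's inequality gives the first claim. Hence $\psi(x_1(t_j))=\sigma\zeta_j+O(\delta)$. The other claims follow because $\psi(x_1(t))$ vanishes at $\tau$ and has derivative at least $c$ on the window. □

## 5 Convergence of the gradients when the trajectory crosses the discontinuity

**Theorem 1** *On the window $[\tau-r,\tau+r]$ of a crossing, (13) holds and*

$$|\Phi_{q,p}-S(t_q,t_p)|\le C\big(\delta+E(C\kappa)\big).$$

The proof has three parts. We first study a scalar recursion with frozen coefficients, then bound the error in the trajectory, and finally reduce the sensitivities to the scalar recursion.

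### 5.1 The frozen transition layer

In this subsection $\gamma_1,\gamma_2>0$ and $\beta$ denote the values at $x^*$. Let

$$F(\xi)=\xi+\kappa(\gamma_1-\beta\varphi(\xi)).$$

Fix $\kappa_0>0$ with $\kappa_0|\beta|\rho_{\max}\le1/2$. For $\kappa\le\kappa_0$, $F$ is a diffeomorphism of $\mathbb R$. For an orbit $(\xi_k)_{k\in\mathbb Z}$ of $F$, put

$$W=\kappa\sum_{k\in\mathbb Z}\rho(\xi_k)\prod_{i<k}F'(\xi_i).$$

**Lemma 2** *For $\kappa\le\kappa_0$ and every orbit, $|W-1/\gamma_1|\le CE(C\kappa)$.*

*Proof* Let $U_N(\xi)=\kappa\sum_{k=0}^{N-1}\varphi(F^k\xi)$. Then

$$U_{2N}'(\xi_{-N})\to W\quad(N\to\infty),\qquad U_N(F\xi)-U_N(\xi)=\kappa\big(\varphi(F^N\xi)-\varphi(\xi)\big).\tag{15}$$

We first bound the derivatives of $U_N$. Fix an admissible pair $(m,R)$ and a real $\xi$, and put $b_k=2C_0e^{-a|F^k\xi|}$. Every step of $F$ has length at least $\kappa\min(\gamma_1,\gamma_2)$, so $\kappa\sum_kb_k\le B$ with $B$ independent of $\xi$ and $\kappa$. Let $\Gamma=e^{|\beta|B}$.

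Let $\varphi_k(w)$ be the Taylor polynomial of degree $m+1$ of $\varphi(F^k\xi+w)-\varphi(F^k\xi)$. By (7), $|\varphi_k'(w)|\le b_k$ for complex $w$ with $|w|\le1/(2R)$. Define polynomials $w_k$ in $w$ by

$$w_0=w,\qquad w_{k+1}=w_k-\kappa\beta\,\varphi_k(w_k).$$

On the disc $|w|\le1/(2\Gamma R)$, induction bounds both $|w_k|/|w|$ and $|dw_k/dw|$ by $\prod_{i<k}(1+\kappa|\beta|b_i)\le\Gamma$. So the derivative of $\kappa\sum_{k<N}\varphi_k(w_k)$ is bounded by $B\Gamma$ on this disc.

By the chain rule, this polynomial agrees with $U_N(\xi+w)-U_N(\xi)$ to order $m+1$ at $w=0$. Cauchy's estimate therefore gives

$$|U_N^{(m+1)}(\xi)|\le B\Gamma\,m!\,(2\Gamma R)^m.\tag{16}$$

For $m=0$ this shows that $W$ is bounded, which is all that is needed.

For $m\ge1$, let $\pi_N$ be the polynomial of degree at most $m$ that interpolates $U_{2N}$ at $\xi_{-N},\dots,\xi_{-N+m}$. The error formula for the derivative at a node gives

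$$|U_{2N}'(\xi_{-N})-\pi_N'(\xi_{-N})|\le\frac{\sup|U_{2N}^{(m+1)}|}{(m+1)!}\prod_{i=1}^m(\xi_{-N+i}-\xi_{-N}).$$

As $N\to\infty$, the gaps between consecutive nodes tend to $\kappa\gamma_1$. By (15), the differences of consecutive interpolated values tend to $\kappa$. Thus $\pi_N'(\xi_{-N})\to1/\gamma_1$, and (16) yields

$$|W-1/\gamma_1|\le B\Gamma\,m!\,(2\Gamma\gamma_1R\kappa)^m.$$

Now take the infimum over admissible pairs. □

### 5.2 Errors in the trajectory

The quantity $\gamma_1(x^k)-\beta_ku_k$ is a convex combination of $\gamma_1(x^k)$ and $\gamma_2(x^k)$. By (11), $c\kappa\le\zeta_{k+1}-\zeta_k\le C\kappa$ throughout the window.

Let $j$ be the first index with $\zeta_j\ge0$. It exists, since otherwise Lemma 1 with $j=q$ would give $t_q\le\tau+O(\delta)$. Lemma 1 then gives $t_j=\tau+O(\delta)$ and $x^k=x_1(t_k)+O(\delta)$ for $k\le j$. By (12),

$$\sum_{k<j}hu_k+\sum_{k\ge j}h(1-u_k)=O(\sigma).\tag{17}$$

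Hence $x^k=x_2(t_k)+O(\delta)$ for $k\ge j$, which proves (13).

With $\omega_k=1+\kappa|k-j|$, we also have

$$|x^k-x^*|\le C\delta\omega_k,\qquad\rho_k\le Ce^{-c\omega_k}.\tag{18}$$

### 5.3 Errors in the sensitivities

Define $Y_k$ on the window by $Y_j=I$ and $Y_{k+1}=(I+hA_k)Y_k$. Then $Y_k^{\pm1}=I+O(h|k-j|)$. By (13) and (17),

$$Y_p^{-1}=X_1(\tau,t_p)+O(\delta),\qquad Y_q=X_2(t_q,\tau)+O(\delta).$$

From (10),

$$\Phi_{q,p}=Y_q\prod_{k=p}^{q-1}\big(I-\kappa\rho_k\,Y_{k+1}^{-1}d_kn_kY_k\big)\,Y_p^{-1}.\tag{19}$$

This is bounded because $\sum\kappa\rho_k\le C$. That proves the theorem for $\kappa\ge\kappa_0$, since then $E(\kappa/\kappa_0)=1$.

For $\kappa\le\kappa_0$, let $(\xi_k)$ be the orbit of $F$ with $\xi_j=\zeta_j$. By (11) and (18),

$$\zeta_{k+1}=F(\zeta_k)+O(\kappa\delta\omega_k).$$

Both sequences increase by at least $c\kappa$ per step. So between $\zeta_k$ and $\xi_k$ we have $\rho+|\rho'|\le Ce^{-c\omega_k}$, and $F'$ there lies in $[1/2,3/2]$ and equals $1+O(\kappa e^{-c\omega_k})$. Products of such factors, and their reciprocals, are bounded. Solving forward and backward from $j$ gives $|\zeta_k-\xi_k|\le C\delta\omega_k^2$.

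Let $d^*=d(x^*)$ and $n^*=\nabla\psi(x^*)$. The $k$th factor in (19) differs from $I-\kappa\rho(\xi_k)d^*n^*$ by $O(\kappa\delta\omega_k^2e^{-c\omega_k})$. By (12), replacing all the factors changes the product by $O(\delta)$. Extending the product to all $k\in\mathbb Z$ changes it by $O(e^{-c/\sigma})$. Since $n^*d^*=\beta(x^*)$,

$$\prod_{k\in\mathbb Z}\big(I-\kappa\rho(\xi_k)d^*n^*\big)=I-W\,d^*n^*.$$

By Lemma 2 this is the jump matrix (6), up to $O(E(C\kappa))$. This proves Theorem 1. □

## 6 Convergence of the gradients when the trajectory is trapped

**Theorem 2** *Assume (4). Then (13) and (14) hold (a) on a window contained in a trapped arc, and (b) on the window $[\tau-r,\tau+r]$ of an entry.*

We begin with two lemmas that do not use $0<\theta<1$, so that they also apply at an exit. By (4) and continuity, the closure of the trapped arc has a compact neighborhood $\mathcal N$ on which $\beta\ge c$ and $\kappa\beta\rho_{\max}\le2-\eta/2$. On $\mathcal N$,

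$$|1-\kappa\beta\varrho|\le1-c\kappa\varrho\qquad\text{for }0\le\varrho\le\rho_{\max}.\tag{20}$$

Fix a vector $s_p$ with $|s_p|\le1$. Put $s_{k+1}=J_ks_k$, and let $\nu_k=n_ks_k$ be its normal component.

### 6.1 Stability of the discrete sensitivities

**Lemma 3** *As long as the iterates stay in $\mathcal N$,*

$$|s_k|\le C,\qquad|\nu_{k+1}|\le(1-c\kappa\rho_k)|\nu_k|+Ch,\qquad\sum_k\kappa\rho_k|\nu_k|\le C.$$

*Proof* The matrices $J_k$ are bounded, and $P_k$ and $n_k$ change by $O(h)$ per step. By (10),

$$P_{k+1}s_{k+1}=P_ks_k+O(h|s_k|),\qquad\nu_{k+1}=(1-\kappa\beta_k\rho_k)\nu_k+O(h|s_k|).$$

The quantity $|P_ks_k|+|\nu_k|$ is comparable to $|s_k|$, and by (20) it grows by a factor at most $1+Ch$ per step. This gives the first two bounds. Summing the second gives the third. □

### 6.2 Comparison with the variational equation on the discontinuity

Let $\bar x(t)$ be the trapped arc, continued slightly past its ends as a solution of $\dot x=f^*(x)$. It remains in $\Sigma$. The matrix $X$ is taken along $\bar x$.

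**Lemma 4** *Suppose that the iterates stay in $\mathcal N$ and that $x^k=\bar x(t_k)+O(\delta)$ for $i\le k\le l$. Then*

$$P(\bar x(t_l))s_l=X(t_l,t_i)P(\bar x(t_i))s_i+O\Big(\delta+\sum_{i\le k<l}h\big(|u_k-\theta_k|+|\nu_k|\big)\Big).$$

*Proof* Put $\Lambda(t)=X(t_l,t)P(\bar x(t))$ and $\bar A=\nabla f_1-\theta\nabla d$, with all functions evaluated along $\bar x$. Then $\Lambda$ is $C^1$ and $\Lambda d=0$.

A solution of $\dot s=\nabla f^*s=\bar As-d\,\nabla\theta\,s$ that is tangent to $\Sigma$ at one time is always tangent, and for it $\Lambda s$ is constant. So $\dot\Lambda+\Lambda\bar A$ vanishes on tangent vectors. Its value on $d$ is found by differentiating $\Lambda d=0$. The result is

$$\dot\Lambda+\Lambda\bar A=\beta^{-1}\Lambda\,(\bar Ad-\nabla d\,f^*)\,\nabla\psi.\tag{21}$$

In particular $\dot\Lambda$ is Lipschitz. Therefore

$$\Lambda(t_{k+1})s_{k+1}-\Lambda(t_k)s_k=h\big(\dot\Lambda(t_k)+\Lambda(t_k)A_k\big)s_k-\kappa\rho_k\nu_k\,\Lambda(t_{k+1})d_k+O(h^2).$$

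Here

$$A_k-\bar A(t_k)=O(\delta+|u_k-\theta_k|),\qquad\nabla\psi(\bar x(t_k))s_k=\nu_k+O(\delta),\qquad\Lambda(t_{k+1})d_k=O(\delta).$$

Insert (21), sum over $k$, and use the last bound of Lemma 3. □

### 6.3 Errors in the trajectory

In both cases of Theorem 2, we may shrink $\mathcal N$ to a neighborhood of the part of the trajectory in the window, so that $\theta$ takes values in a compact subset of $(0,1)$. Then $\varphi^{-1}(\theta(x))$ is bounded and Lipschitz there. We argue up to the first time the iterates leave $\mathcal N$; the resulting bound (13) shows that they do not leave it.

Put $e_k=\zeta_k-\varphi^{-1}(\theta_k)$. Since $\rho>0$ where $0<\varphi<1$, we have $u_k-\theta_k=\varrho_ke_k$ with $c/(1+|e_k|)\le\varrho_k\le\rho_{\max}$. By (11), $e_{k+1}=(1-\kappa\beta_k\varrho_k)e_k+O(h)$. So (20) gives

$$|e_{k+1}|\le\Big(1-\frac{c\kappa}{1+|e_k|}\Big)|e_k|+C\kappa\sigma.\tag{22}$$

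Let $L\ge1$ be a constant bounding $|e_{k+1}-e_k|$, and let $j\ge p$ be the first index with $|e_j|\le L$. Before $j$, the sign of $e_k$ is constant and $|e_k|$ decreases by at least $c\kappa$ per step.

In case (a), $|e_p|\le C\delta/\sigma$, so $j$ exists and $t_j-t_p=O(\delta)$. In case (b), $e_p<-L$, and Lemma 1 applies as in Sect. 5.2. It shows that $j$ exists, that $t_j=\tau+O(\delta)$, and that $x^k=x_1(t_k)+O(\delta)$ for $k\le j$. In both cases $x^j=\bar x(t_j)+O(\delta)$.

For $k\ge j$, (22) preserves $|e_k|\le L$ and gives

$$|e_k|+|u_k-\theta_k|\le C\big(e^{-c\kappa(k-j)}+\sigma\big).\tag{23}$$

Now write the scheme as

$$x^{k+1}=x^k+hf^*(x^k)-h(u_k-\theta_k)d_k.\tag{24}$$

By (23), the norms of the last terms sum to $O(\sigma)$ over $k\ge j$. Gronwall's inequality gives $x^k=\bar x(t_k)+O(\delta)$ for $k\ge j$, and (13) follows.

### 6.4 Errors in the sensitivities

By (23), $\rho_k\ge c$ once $k-j\ge C/\kappa$. Lemma 3 then gives

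$$|\nu_k|\le C\big(e^{-c\kappa(k-j)}+\sigma\big),\qquad k\ge j.\tag{25}$$

In particular $s_q=P(\bar x(t_q))s_q+O(\delta)$.

In case (a), apply Lemma 4 with $i=p$ and $l=q$. The indices $k<j$ contribute $O(t_j-t_p)=O(\delta)$ to its error term. The others contribute $O(\sigma)$, by (23) and (25). In view of (5), this is (14).

In case (b), put $\Lambda_1(t)=X(t_q,\tau)P(x^*)X_1(\tau,t)$. Lemma 4 with $i=j$ gives $s_q=\Lambda_1(t_j)s_j+O(\delta)$. Along $x_1$ we have $\dot\Lambda_1=-\Lambda_1\nabla f_1$ and $\Lambda_1d=O(|t-\tau|)$. So for $k<j$,

$$\Lambda_1(t_{k+1})s_{k+1}-\Lambda_1(t_k)s_k=O\big(h\delta+hu_k+\kappa\rho_k(\delta+h(j-k))\big).$$

Since $\zeta_k\le C-c\kappa(j-k)$, these terms sum to $O(\delta)$ by (12). As $\Lambda_1(t_p)=S(t_q,t_p)$, this proves Theorem 2. □

## 7 Convergence of the gradients when the trajectory leaves the discontinuity

**Theorem 3** *Assume (4), that $\psi\in C^3$, and that $\rho$ has monotone tails. Let $\ell=1$ if $\rho$ has compact support, and $\ell=\log(1/\sigma)$ otherwise. If $\delta\ge\sigma\ell$, then (13) and (14) hold on the window $[\tau-3r,\tau+r]$ of an exit.*

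At an exit $\rho_k$ tends to zero, so the damping behind (25) is lost. In its place we compare $\nu_k$ with the normal velocity of the computed trajectory, which obeys almost the same recursion.

### 7.1 The normal velocity

Shift time so that $\tau=0$. Put $\alpha=-\nabla\gamma_1(x^*)f_1(x^*)>0$ and $\beta^*=\beta(x^*)>0$. With $f(x,u)=f_1(x)-u\,d(x)$, define

$$V(x,u)=\frac{\psi(x)-\psi(x+hf(x,u))}h=-\int_0^1\nabla\psi\big(x+thf(x,u)\big)f(x,u)\,dt.$$

This function is bounded in $C^2$ uniformly in $h$, and $V=\beta u-\gamma_1+O(h)$ in $C^1$.

Choose a ball $\mathcal B\subset\mathcal N$ about $x^*$ and a number $\bar u\in(0,u_*]$ such that, for small $h$ and all $z,z'\in\mathcal B\times[0,\bar u]$,

$$\beta^*/2\le V_u(z)\le2\beta^*,\qquad\alpha/2\le V_x(z)f(z')\le2\alpha.$$

We also take $\bar u$ so small that $4K\beta^*\rho\le1$ on $\{\varphi\le\bar u\}$.

The derivative of $\theta(\bar x(t))$ at $t=0$ is $-\alpha/\beta^*$. We choose $r$ so that, on the window, this derivative is at most $-c$, $\theta(\bar x(t))\le\bar u/2$, and the iterates stay in $\mathcal B$.

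Put $v_k=V(x^k,u_k)$, and let $\bar\rho_k$ be the mean of $\rho$ between $\zeta_k$ and $\zeta_{k+1}$. Then

$$\zeta_{k+1}=\zeta_k-\kappa v_k,\qquad u_{k+1}=u_k-\kappa\bar\rho_kv_k,\qquad v_k=\beta_k(u_k-\theta_k)+O(h).\tag{26}$$

If $u_k,u_{k+1}\le\bar u$, the mean value theorem gives

$$v_{k+1}=(1-\tilde\mu_k)v_k+h\tilde\alpha_k,\qquad\tilde\mu_k=\kappa\bar\rho_k\tilde\beta_k\le\frac{\kappa}{2K},\tag{27}$$

with $\tilde\alpha_k\in[\alpha/2,2\alpha]$ and $\tilde\beta_k\in[\beta^*/2,2\beta^*]$.

Apply Theorem 2(a), with (23) and (25), on $[-3r,-r]$. On $[-2r,-r]$ it gives $u_k\le\bar u$, $\zeta_k=O(1)$, $v_k=O(\sigma)$ and $\nu_k=O(\sigma)$. By (27), $v_k$ increases by at least $\alpha h/4$ per step while $v_k\le K\alpha\sigma/2$, and it never falls below that level after reaching it. So at the index $i$ corresponding to time $-r$,

$$c\sigma\le v_i\le C\sigma,\qquad|\nu_i|\le C\sigma.\tag{28}$$

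Induction using (26) and (27) now shows that, for $k\ge i$, $v_k>0$, $\zeta_k$ decreases and $u_k\le\bar u$. Since the tails are monotone, $\rho_{k+1}\le\bar\rho_k\le\rho_k$.

**Lemma 5** *For $k\ge i$ we have $\rho_kv_k\le C\sigma$ and $|\nu_k|\le Cv_k$. Consequently $u_k$ and $s_k$ change by $O(h)$ per step.*

*Proof* Multiplying (27) by $\bar\rho_k$ gives

$$\rho_{k+1}v_{k+1}\le(1-\tilde\mu_k)\,\rho_kv_k+\tilde\mu_k\,\sigma\tilde\alpha_k/\tilde\beta_k .$$

The right side is a convex combination, so the first bound follows from (28). By (26), $u_{k+1}-u_k=O(h)$.

Let $V_x^k$, $V_u^k$ and $f^k$ denote values at $(x^k,u_k)$, and put $\mu_k=\kappa\rho_kV_u^k\in[0,1/2]$. Taylor's formula now gives

$$v_{k+1}=(1-\mu_k)v_k+hV_x^kf^k+\kappa V_u^k(\rho_k-\bar\rho_k)v_k+O(h^2).\tag{29}$$

Differentiating the identity $\psi(x+hf_\sigma(x))=\psi(x)-hV(x,\varphi(\psi(x)/\sigma))$ gives exactly

$$\nu_{k+1}=(1-\mu_k)\nu_k-hV_x^ks_k.\tag{30}$$

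Thus $v_{k+1}\ge(1-\mu_k)v_k+\alpha h/4$, while $|\nu_{k+1}|\le(1-\mu_k)|\nu_k|+Ch$ by Lemma 3. The second bound follows by induction from (28). Finally $\kappa\rho_k|\nu_k|\le Ch$, so (10) gives $s_{k+1}-s_k=O(h)$. □

### 7.2 Errors in the trajectory

Choose $L=O(\ell)$ with $-L<\zeta_i$ and with $\varphi,\rho\le\sigma^2$ on $(-\infty,-L]$. Let $j>i$ be the first index with $\zeta_j\le-L$, or $j=q$ if there is none. Then

$$\sum_{i\le k<j}hv_k=\sigma(\zeta_i-\zeta_j)=O(\delta).\tag{31}$$

By (26) and Lemma 5, this implies

$$\sum_{i\le k<j}h\big(|u_k-\theta_k|+|\nu_k|\big)=O(\delta).\tag{32}$$

Hence (24) gives $x^k=\bar x(t_k)+O(\delta)$ for $i\le k\le j$. For these $k$,

$$0<v_k=\beta_k\big(u_k-\theta(\bar x(t_k))\big)+O(\delta).$$

If $t_k\ge0$, this yields $v_k\ge ct_k-C\delta$. So $t_j\le C\sqrt\delta$ by (31), and therefore $j<q$ and $u_j\le\sigma^2$. If $t_k\le0$, it yields $u_k\ge c|t_k|-C\delta$. Together these give

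$$-C\delta\le t_j\le C\sqrt\delta,\qquad\Delta_k:=t_j-t_k+\sqrt\delta\le C\big(u_k+\sqrt\delta\big)\quad(i\le k\le j).\tag{33}$$

Since $f^*(x^*)=f_1(x^*)$, we have $\bar x(t)-x_1(t)=O(t^2)$. Thus $x^k=x(t_k)+O(\delta)$ for $k\le j$, and $x^j=x_1(t_j)+O(\delta)$.

For $k\ge j$ we have $\zeta_k\le-L$, so $f_\sigma$ and $\nabla f_\sigma$ at $x^k$ are within $O(\sigma)$ of $f_1$ and $\nabla f_1$. This proves (13).

### 7.3 Errors in the sensitivities

Put

$$\bar s(t)=X(t,t_p)P(x(t_p))s_p,\qquad s^*=\bar s(0),\qquad\hat s(t)=X_1(t,0)s^*.$$

Then $\hat s(t_q)=S(t_q,t_p)s_p$. By the last paragraph of Sect. 7.2, it suffices to show that $s_j=\hat s(t_j)+O(\delta)$.

*The tangential component.* Theorem 2(a), Lemma 4 and (32) give

$$P(\bar x(t_j))s_j=\bar s(t_j)+O(\delta).\tag{34}$$

At $x^*$ we have $\nabla f^*=\nabla f_1-d\,\nabla\theta$. So $\hat s(t)-\bar s(t)=t\,d(x^*)\nabla\theta(x^*)s^*+O(t^2)$, and therefore $P(\bar x(t))\hat s(t)=\bar s(t)+O(t^2)$. By (33) and (34),

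$$P(\bar x(t_j))\big(s_j-\hat s(t_j)\big)=O(\delta).\tag{35}$$

*The normal component.* We have

$$v_j=-\gamma_1(x^j)+O(\delta)=\alpha t_j+O(\delta).\tag{36}$$

So $\nu_j=O(\sqrt\delta)$ by Lemma 5, and $s_j=s^*+O(\sqrt\delta)$ by (34).

Let $\omega=-\nabla\gamma_1(x^*)s^*/\alpha$. Since $V_x^j=-\nabla\gamma_1(x^*)+O(\sqrt\delta)$, this choice makes $V_x^j(s_j-\omega f^j)=O(\sqrt\delta)$. By Lemma 5, $V_x^k(s_k-\omega f^k)=O(\Delta_k)$ for $i\le k\le j$.

Put $y_k=\nu_k+\omega v_k$. Then $y_i=O(\sigma)$, and (29) and (30) give

$$|y_{k+1}|\le(1-\mu_k)|y_k|+Ch\Delta_k+C\kappa(\rho_k-\rho_{k+1})v_k.\tag{37}$$

We show that each forcing term contributes $O(\delta)$ to $y_j$.

For the first, (33) says that either $\Delta_k\le C\sqrt\delta$ or $\Delta_k\le Cu_k$. Indices of the first kind occupy a time $O(\sqrt\delta)$, so they contribute $O(\delta)$. For the others, monotonicity of $\rho$ gives

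$$u_k\le\sigma^2+(\zeta_k+L)\rho_k\le\sigma^2+C\ell\rho_k,$$

so that $hu_k\le h\sigma^2+C\delta\mu_k$. They also contribute $O(\delta)$, because

$$\sum_{i\le k<j}\mu_k\prod_{k<l<j}(1-\mu_l)\le1.$$

The second forcing term contributes $CG_j$, where $G_i=0$ and

$$G_{k+1}=(1-\mu_k)G_k+\kappa(\rho_k-\rho_{k+1})v_k.$$

Let $H_k=G_k+\kappa\rho_kv_k$. We have $\kappa\rho_kv_k\le Ch$ by Lemma 5 and $v_{k+1}-v_k\le2\alpha h$ by (27). Hence

$$H_{k+1}=(1-\mu_k)H_k+\mu_k\kappa\rho_kv_k+\kappa\rho_{k+1}(v_{k+1}-v_k)\le(1-\mu_k)H_k+Ch\mu_k .$$

Since $H_i\le Ch$, it follows that $G_j\le H_j\le Ch$.

Thus $y_j=O(\delta)$, and (36) gives

$$\nu_j=t_j\,\nabla\gamma_1(x^*)s^*+O(\delta).$$

Along $x_1$, the function $\nabla\psi\,\hat s$ vanishes at $t=0$ and has derivative $\nabla\gamma_1\,\hat s$. Its value at $t_j$ is therefore $\nu_j+O(\delta)$. With (35), this gives $s_j=\hat s(t_j)+O(\delta)$ and proves Theorem 3. □

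## 8 Convergence of the gradients along a regular trajectory

We can now state the main result.

**Theorem 4** *Let $f_1,f_2,\psi$ be as in Sect. 3, let $x(t)$ be a regular trajectory on $[0,T]$, and let $\rho$ be a kernel as in Sect. 4.1. If there is an exit, assume also that $\psi\in C^3$ and that $\rho$ has monotone tails. Put $\ell=\log(1/\sigma)$ if there is an exit and $\rho$ has unbounded support, and $\ell=1$ otherwise.*

*Given $K,\eta>0$, there are $C,\sigma_0>0$ with the following property. If $\sigma\le\sigma_0$, $h\le K\sigma$ and (4) holds, then the scheme (3) with $x^0=x(0)$ satisfies*

$$\max_{0\le t_k\le T}|x^k-x(t_k)|\le C\sigma\ell$$

*and*

$$|\Phi_{q,p}-S(t_q,t_p)|\le C\big(\sigma\ell+E(Ch/\sigma)\big)\tag{38}$$

*for all $t_p,t_q\in[0,T]$ that are at distance at least $\eta$ from the events and satisfy $t_q-t_p\ge\eta$. The term $E$ is absent if there is no crossing. If $x(0)\notin\Sigma$, the constants can be chosen uniformly for initial values near $x(0)$.*

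*Proof* Surround the events by the windows of Theorems 1–3, with $r$ small compared with $\eta$ and with the lengths of the arcs. The rest of $[0,T]$ consists of finitely many free and trapped windows. Starting with $\delta=\sigma\ell$ and applying (13) window by window gives the first bound.

The interval $[t_p,t_q]$ splits in the same way into a bounded number of windows whose lengths are bounded below. On each, the discrete and exact sensitivities are bounded and differ by $O(\sigma\ell)$, plus $O(E(C\kappa))$ at a crossing. Multiplying them gives (38).

If $x(0)\notin\Sigma$, the implicit function theorem shows that nearby initial values give the same sequence of events, at nearby times and points. The constants above depend only on the kernel, on $K$, $\eta$ and $T$, on local bounds for the data, on the margins in the strict inequalities, and on the lengths of the arcs. All of these are locally uniform. □

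Since $E(\kappa)\le\kappa$, the condition $h=o(\sigma)$ gives convergence in every case covered by Theorem 4. Using (8) to balance the two terms in (38) gives the following rates.

**Corollary 1** *Under the assumptions of Theorem 4, with $M$ a sufficiently large constant, the error in (38) obeys the following bounds as $h\to0$.*

| Events allowed | Kernel | Choice of $\sigma$ | Error |
|---|---|---|---|
| entry | any | $h/\kappa$, with $\kappa$ fixed subject to (4) | $O(h)$ |
| entry, exit | compact support, monotone tails | $h/\kappa$, with $\kappa$ fixed subject to (4) | $O(h)$ |
| crossing, entry | hyperbolic tangent | $Mh\log(1/h)$ | $O(h\log(1/h))$ |
| all | hyperbolic tangent | $Mh\log(1/h)$ | $O(h\log^2(1/h))$ |
| all | (9), any $\chi>1$ | $Mh\log^\chi(1/h)$ | $O(h\log^\chi(1/h))$ |

Let $g$ be a $C^2$ terminal cost and $h=T/N$. The discrete adjoint is $\Phi_{N,k}^{\mathsf T}\nabla g(x^N)^{\mathsf T}$. It approximates the exact adjoint $S(T,t_k)^{\mathsf T}\nabla g(x(T))^{\mathsf T}$ at the same rates, for $t_k$ away from the events and from $T$. Time and the coefficients of a smoothly parametrized control can be appended to the state, so gradients with respect to such coefficients are covered too.

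The theorem also confines spurious stationary points. Suppose that $\hat x_0\notin\Sigma$ has a trajectory as in Theorem 4, and that the gradient of $g(x(T;x_0))$ has norm at least $c|x_0-\hat x_0|$ near $\hat x_0$. Then every stationary point of the discrete objective in a fixed neighborhood of $\hat x_0$ lies within $O(\sigma\ell+E(Ch/\sigma))$ of $\hat x_0$.

## 9 A model problem and lower bounds

Take $\varphi=(1+\tanh)/2$ and consider

$$\dot z\in3-\mathrm{Sgn}(z),\qquad\dot y=z,\qquad z(0)=z_0\in\mathcal I=[-1,-\tfrac12],\qquad y(0)=0,$$

on $[0,1]$, with $\psi=z$. This system satisfies the hypotheses of [15, Theorem 2]. Each trajectory crosses once, and

$$z(1)=2+\frac{z_0}2,\qquad\frac{\partial y(1)}{\partial z_0}=\frac12-\frac{z_0}8 .$$

For $h=1/N$, define the gradient error

$$\mathcal E(h,\sigma)=\max_{z_0\in\mathcal I}\left(\Big|\frac{\partial z^N}{\partial z_0}-\frac12\Big|+\Big|\frac{\partial y^N}{\partial z_0}-\frac12+\frac{z_0}8\Big|\right).$$

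**Theorem 5** *There are $c,C,\sigma_0>0$ such that*

$$c\,\big(\sigma+e^{-C\sigma/h}\big)\le\mathcal E(h,\sigma)\le C\,\big(\sigma+e^{-c\sigma/h}\big)\qquad\text{for }h\le\sigma\le\sigma_0,$$

*and $\mathcal E(h,\sigma)\ge1/2$ for $\sigma<h\le\sigma_0$. Consequently, as $h,\sigma\to0$, the error tends to zero if and only if $h=o(\sigma)$. Moreover, for small $h$,*

$$c\,h\log(1/h)\le\inf_{0<\sigma\le\sigma_0}\mathcal E(h,\sigma)\le C\,h\log(1/h).$$

In the variable $\xi=z/\sigma$, one Euler step is $F(\xi)=\xi+\kappa(3-\tanh\xi)$. For $\kappa\le1$ this is a homeomorphism of $\mathbb R$. For a real orbit $(\xi_k)_{k\in\mathbb Z}$, put

$$\mathcal M=\prod_{k\in\mathbb Z}F'(\xi_k),\qquad D(\kappa)=\sup_{\text{orbits}}\big|\mathcal M-\tfrac12\big|.$$

We show in Sect. 9.1 that $D$ never vanishes, and in Sect. 9.2 that it is at most exponentially small. Section 9.3 completes the proof.

### 9.1 The error at a fixed ratio

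We use Koenigs' theorem [11, Theorem 8.2]: near a fixed point whose multiplier has modulus different from 0 and 1, a holomorphic map is conjugate to its linear part by a unique holomorphic map tangent to the identity.

**Lemma 6** *$D(\kappa)>0$ for every $\kappa\in(0,1]$.*

*Proof* In the variable $w=e^{2\xi}$, $F$ becomes $w\mapsto w\exp(4\kappa+4\kappa/(1+w))$. Apply Koenigs' theorem at $w=0$ and $w=\infty$. This gives holomorphic functions $Z_-$ and $Z_+$, on a left and a right half-plane respectively, that are real on the real axis and satisfy

$$F(Z_-(b))=Z_-(b+4\kappa),\qquad F(Z_+(b))=Z_+(b+2\kappa),$$

$$Z_\pm(b+i\pi)=Z_\pm(b)+i\pi,\qquad Z_\pm(b)=b+O(e^{-2|\mathrm{Re}\,b|}).$$

Since $F$ is meromorphic, the first equation continues $Z_-$ to the whole plane, except for the closed countable set of points at which some iterate meets a pole. This set misses the real axis. The relation $Z_-(b+i\pi)=Z_-(b)+i\pi$ persists.

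For large real $b$, the function $Z_+^{-1}\circ Z_-$ increases by $2\kappa$ when $b$ increases by $4\kappa$. Its derivative at $b$ is therefore $\lim_{k\to\infty}Z_-'(b+4\kappa k)$, which is the value of $\mathcal M$ on the orbit of $Z_-(b)$.

If $D(\kappa)=0$, then $Z_-(b)=Z_+(b/2+b_0)$ for a constant $b_0$ and all large real $b$. A half-plane with a closed countable set removed is connected, so this identity holds on a right half-plane outside the exceptional set. Replace $b$ by $b+i\pi$ and let $\mathrm{Re}\,b\to\infty$. The left side changes by $i\pi$, while the change in the right side tends to $i\pi/2$. This is a contradiction. □

### 9.2 The error at a small ratio

**Lemma 7** *$D(\kappa)\ge e^{-C/\kappa}$ for $0<\kappa\le1$.*

*Proof* The product $\mathcal M$ is continuous in $(\xi_0,\kappa)$, so $D$ is lower semicontinuous. By Lemma 6, it suffices to exclude a sequence $\kappa\to0$ along which $\kappa\log D(\kappa)\to-\infty$. Suppose there is one.

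*Step 1: the Euler map in complex time.* On the strip $|\mathrm{Im}\,\tau|<\pi/8$, put $Q=1+e^{8\tau}$ and, using principal branches,

$$Y(\tau)=4\tau-\tfrac12\log(1+\sqrt Q).$$

Direct calculation gives

$$Y'=2+\frac2{\sqrt Q}=3-\tanh Y,\qquad\mathrm{Re}\,Y'>0,\qquad l:=\frac{Y''}{Y'}=\frac{-4e^{8\tau}}{Q(1+\sqrt Q)}.$$

If $\varrho(\tau)$ is the distance from $\tau$ to $\{\pm i\pi/8\}$, then $|l|\le C/\varrho$ and $|l'|\le C/\varrho^2$ on the strip.

Let $R$ be large, and let $\mathcal S$ be the strip $|\mathrm{Im}\,\tau|<\pi/8-R\kappa$. The implied constants in this step do not depend on $R$. For $\tau\in\mathcal S$ and $|w|\le2$,

$$Y'(\tau+\kappa w)/Y'(\tau)=1+\kappa l(\tau)w+O(\kappa^2/\varrho^2).$$

By integration and Rouché's theorem, the equation $Y(\Theta)=Y(\tau)+\kappa Y'(\tau)$ has exactly one solution $\Theta(\tau)$ within $\kappa/2$ of $\tau+\kappa$. The map $\Theta$ is holomorphic, and it equals $Y^{-1}\circ F\circ Y$ on $\mathbb R$. With $\mathcal A(\tau)=\tau+\frac\kappa2\log Y'(\tau)$, the same expansion gives

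$$\Theta(\tau)=\tau+\kappa-\tfrac12\kappa^2l+O(\kappa^3/\varrho^2),$$

$$\Theta'(\tau)=\frac{(1+\kappa l)\,Y'(\tau)}{Y'(\Theta(\tau))}=1+O(\kappa^2/\varrho^2),\tag{39}$$

$$\mathcal A(\Theta(\tau))=\mathcal A(\tau)+\kappa+O(\kappa^3/\varrho^2).\tag{40}$$

For $R$ large, $|\Theta(\tau)-\tau-\kappa|\le\kappa/4$. Since $\varrho^2\ge(\mathrm{Re}\,\tau)^2+R^2\kappa^2$, every orbit segment in $\mathcal S$ has $\sum\kappa^2/\varrho^2\le C/R$. By (40) and $|\arg Y'|<\pi/2$, the imaginary part varies by at most $2\kappa$ along such a segment.

A point at distance more than $\kappa$ from the boundary of $\mathcal S$ has its image in $\mathcal S$. By Rouché's theorem it also has exactly one preimage within $\kappa/2$ of $\tau-\kappa$. By induction, each $\tau$ with

$$|\mathrm{Im}\,\tau|<H:=\pi/8-(R+3)\kappa$$

has a two-sided orbit $(\tau_k)$ in $\mathcal S$ that depends holomorphically on $\tau_0=\tau$.

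*Step 2: propagation of smallness.* On this last strip put $\Pi_\kappa(\tau)=\prod_{k\in\mathbb Z}\Theta'(\tau_k)$. By (39) it is holomorphic, and we fix $R$ so large that $|\Pi_\kappa-1|\le1$. On the real axis $\Pi_\kappa=2\mathcal M$, because $Y'(-\infty)/Y'(+\infty)=2$. Hadamard's three-lines theorem gives

$$|\Pi_\kappa(\tau)-1|\le(2D(\kappa))^{1-|\mathrm{Im}\,\tau|/H}.$$

At $\tau=-i\pi/8+\kappa w$, with $w$ fixed and $\mathrm{Im}\,w>R+3$, the exponent is at least a positive multiple of $\kappa$. So along our sequence,

$$\Pi_\kappa(-i\pi/8+\kappa w)\to1.\tag{41}$$

*Step 3: the rescaled limit.* Locally uniformly in the upper half-plane,

$$\kappa^{-1/2}\big(Y(-i\pi/8+\kappa w)+i\pi/2\big)\to Y_0(w)=-\sqrt{-2w}.$$

Since $Y_0'=-1/Y_0$, the defining equation of $\Theta$ shows that, in the variable $w$, it converges locally uniformly on $\mathrm{Im}\,w>R$ to

$$\Theta_0(w)=-\tfrac12(Y_0-1/Y_0)^2=w+1+\frac1{4w}.$$

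For fixed $w$, (39) gives $|\Theta'(\tau_k)-1|\le C(w)/(1+k^2)$ uniformly in $\kappa$. We may therefore pass to the limit in the product. By (41),

$$\prod_{k\in\mathbb Z}\Big(1-\frac1{4w_k^2}\Big)=1\qquad\text{for }\mathrm{Im}\,w_0>R+3.\tag{42}$$

Here $w_{k+1}=\Theta_0(w_k)$, and the backward orbit uses the preimage with modulus greater than $1/2$.

*Step 4: a contradiction.* A point $w$ of the upper half-plane has two preimages under $\Theta_0$. Their product is $1/4$, and neither has modulus $1/2$. The larger one lies in the upper half-plane and has real part at most $\mathrm{Re}\,w-1/2$. So the part of (42) with $k<0$ is holomorphic on the upper half-plane and bounded on its bounded subsets.

For $w_0\notin(-\infty,0]$, write $w_k=v_k^2/2$, where $\mathrm{Re}\,v_0>0$ and $v_{k+1}=v_k+1/v_k$. The identity $\mathrm{Re}\,v_{k+1}=(1+|v_k|^{-2})\,\mathrm{Re}\,v_k$ forces $|v_k|\to\infty$. Hence $w_{k+1}-w_k\to1$, and the orbit enters the half-plane $\mathrm{Re}\,w>1$, where $\Theta_0$ increases real parts by at least 1. So the part of (42) with $k\ge0$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. It vanishes at $w_0=1/2$.

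The full product is thus holomorphic on the upper half-plane and tends to zero as $w_0\to1/2$. This contradicts (42) and the identity theorem. □

### 9.3 Proof of Theorem 5

The upper bound follows from Theorem 4, (8) and the compactness of $\mathcal I$.

Let $\kappa\le1$. The steps in $z$ have length between $2h$ and $4h$, so every two-sided orbit has a point $z_0\in\mathcal I$, and then $z^N\ge1$. The derivative $\partial z^N/\partial z_0$ is a partial product of $\mathcal M$, and the omitted factors have $|\xi_k|\ge1/(2\sigma)$. By Lemma 7,

$$\mathcal E(h,\sigma)\ge e^{-C/\kappa}-Ce^{-1/\sigma}.\tag{43}$$

Next we show that $\mathcal E\ge c\sigma$. Let $\kappa$ be small, take $z_0=-1$, and write $z^k=\sigma Y(\tau_k)$. By (40), $\tau_N-\tau_0=1/\sigma+O(\kappa)$. Also $Y(\tau)=4\tau-\frac12\log2+o(1)$ as $\tau\to-\infty$, and $Y(\tau)=2\tau+o(1)$ as $\tau\to+\infty$. Therefore

$$z^N=2+z_0/2+\tfrac14\sigma\log2+o(\sigma)+O(h).$$

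We have $y^N=h\sum_{k<N}z^k$. Replacing the initial value $z_0$ by $z^1=z_0+h(4+o(\sigma))$ shifts the orbit by one step, and so changes $y^N$ by $h(z^N-z_0)$. By the mean value theorem, at some initial value in $[z_0,z^1]$ the discrete derivative of $y^N$ equals

$$\frac{z^N-z_0}4+o(\sigma)=\frac12-\frac{z_0}8+\frac{\sigma\log2}{16}+o(\sigma)+O(h).$$

The exact derivative there is $\frac12-\frac{z_0}8+O(h)$. Hence $\mathcal E\ge c\sigma$ when $\kappa$ is below a small constant $\kappa_1$ and $\sigma$ is small. For $\kappa_1\le\kappa\le1$ the same bound follows from (43). It allows us to absorb the last term of (43) into $\mathcal E$, which proves the lower bound for $h\le\sigma$.

If $\kappa>1$, then $F'$ vanishes at the point $\xi_c<0$ with $\cosh^2\xi_c=\kappa$, and $-h\le\sigma\xi_c<0$. The map $F$ is onto, with steps between $2\kappa$ and $4\kappa$. So a backward orbit of $\xi_c$ reaches $\mathcal I/\sigma$ in fewer than $N$ steps. For the corresponding initial value $\partial z^N/\partial z_0=0$, and $\mathcal E\ge1/2$.

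The convergence criterion follows at once from these bounds. For the optimal rate, take $c_1>0$ small. If $\sigma\ge c_1h\log(1/h)$, the term $\sigma$ gives the required lower bound. Otherwise either $\sigma<h$ or $e^{-C\sigma/h}\ge h^{1/2}$. The matching upper bound is obtained with $\sigma=Mh\log(1/h)$. □

## 10 Conclusions

Trapped motion and crossing place different demands on the smoothed Euler scheme. Trapped motion needs only the stability bound (4), and it permits first-order gradients with $\sigma$ proportional to $h$. A crossing can require $h=o(\sigma)$, but for the kernels (9) and the hyperbolic tangent it is enough that $\sigma/h$ grow like a power of $\log(1/h)$. Under the hypotheses of Theorem 4, a uniform grid without event location therefore gives gradients that are first-order accurate up to logarithmic factors.

The optimality of the rate is proved only for the hyperbolic tangent, and we do not claim that the additional logarithm at exits is necessary. Grazing contacts, intersections of several discontinuity surfaces and merely measurable controls are not covered by these results.
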